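# Streaming Robust Mean Estimation without Secret Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how well the mean of a Gaussian can be estimated in one pass with $s$ bits of memory, when a fraction $\varepsilon$ of the stream is corrupted by an adversary who knows the random bits of the estimator. For covariance $\Sigma$, the optimal error is of order $\varepsilon(\|\Sigma\|+\operatorname{tr}\Sigma/\sqrt s)^{1/2}$. In the isotropic case in dimension $d$, with $d\le s\le d^2$, this is $\varepsilon(d^2/s)^{1/4}$, whereas filtering groups of coordinates separately gives $\varepsilon(d^2/s)^{1/2}$. The lower bound holds for every sample size. The upper bound is attained by a deterministic estimator whose sample size is nearly linear in $d$. In particular, dimension-free error requires $\Omega(d^2)$ bits, although nearly linear memory is known to suffice for i.i.d. outliers. We also prove lower bounds for multiple passes, and for adversaries who see the memory but not the future random bits.

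## 1 Introduction

In robust mean estimation, a learner receives $n$ samples from a distribution on $\mathbb R^d$ after an adversary has replaced $\varepsilon n$ of them with arbitrary points. The goal is to recover the mean $\mu$ in Euclidean norm. For Gaussians with identity covariance, the coordinatewise median has error of order $\varepsilon\sqrt d$. Spectral methods remove the polynomial dependence on $d$ (Diakonikolas et al., 2016; Lai et al., 2016), but they keep the dataset in memory.

A typical application is distributed learning, where a server averages gradients sent by untrusted workers. The dimension is the number of model parameters, so memory of order $d^2$ is unaffordable. Faulty workers are customarily assumed to know everything about the system (Blanchard et al., 2017).

We focus on the streaming model of Diakonikolas et al. (2022). They achieve error $O(\varepsilon\sqrt{\ln(1/\varepsilon)})$ with memory $\widetilde O(d)$, in one pass if the outliers are i.i.d., and in polylogarithmically many passes otherwise. Both algorithms use random projections that the adversary does not see. They ask whether one pass and subquadratic memory can withstand an adaptive adversary, who chooses the outliers freely and may also reorder the stream.

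The answer may depend on what the adversary knows about the estimator. We settle the question for adversaries who know its random bits, a case that includes all deterministic estimators. To our knowledge, the best approach available in this case is to split the coordinates into groups and filter the groups side by side. With $s$ bits, a group has about $s/d$ coordinates and the error is of order $\varepsilon(d^2/s)^{1/2}$. Choudhary et al. (2024) turned this loss into a practical attack. We know of no earlier lower bound showing that any polynomial loss is necessary.

Our main result is that, once $s$ and $n$ are at least nearly linear in $d$, the optimal error for a Gaussian with known covariance $\Sigma$ is
$$
\widetilde\Theta\left(\varepsilon\sqrt{\|\Sigma\|+\frac{\operatorname{tr}\Sigma}{\sqrt s}}\right). \tag{1}
$$
For identity covariance and nearly linear memory this is $\varepsilon d^{1/4}$, and error $O(\varepsilon)$ requires $\Omega(d^2)$ bits. The lower bound holds for all $n$ and for computationally unbounded estimators. Its adversary works online and never reorders the stream. The upper bound is attained in polynomial time with $n=\widetilde O(d/\varepsilon^4)$. For a small constant $\varepsilon$, the rate (1) remains tight when reordering is allowed.

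We also show that, on long enough streams, $p$ passes leave an error of at least
$$
\Omega\Big(\varepsilon\big(d^2/(ps)\big)^{1/4}\Big). \tag{2}
$$
Hence the multi-pass algorithm of Diakonikolas et al. (2022) cannot be derandomized either. Finally, an adversary who sees the memory but cannot predict future random bits still forces an error of
$$
\Omega\Big(\varepsilon\big(d^3/(\varepsilon^2ns)\big)^{1/6}\Big). \tag{3}
$$
At the optimal sample size $n\approx d/\varepsilon^2$, this again requires quadratic memory for error $O(\varepsilon)$. We do not claim that (2) and (3) are tight, and we prove no lower bound for estimators whose memory is hidden.

**Additional related work.** Diakonikolas and Kane (2019) survey robust estimation. Memory lower bounds for i.i.d. streams trade memory against sample size (Raz, 2016; Garg et al., 2026). They cannot yield (1), since the i.i.d. problem is solvable in nearly linear memory. Adversaries who see the memory were introduced by Ajtai et al. (2022). Canonne et al. (2023) separate adaptive from oblivious contamination in mean testing, while Blanc and Valiant (2025) relate the two models through hidden subsampling. A deterministic sketch with $s/d$ rows approximates a covariance within $d\operatorname{tr}\Sigma/s$ (Ghashami et al., 2016), which exceeds the term $\operatorname{tr}\Sigma/\sqrt s$ in (1) whenever $s<d^2$.

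Several ingredients of our proofs are known. Outliers that cancel low moments appear in Diakonikolas, Kane, and Stewart (2017). The conversion of relative entropy into a number of altered samples is due to Marton (1986); see Etesami et al. (2020) for its use in tampering attacks. Lemma 1 is a discrete form of the Markovian projection of Gyöngy (1986). Our estimator uses matrix multiplicative weights to score outliers, as do Dong et al. (2019), and $\ell_1$ decoding in the manner of Candès and Tao (2005).

## 2 Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The symbols $\mathrm{TV}$, $\mathrm{KL}$, $W_2$ and $\mathcal I$ denote total variation, relative entropy, quadratic Wasserstein distance and mutual information. The law of $Z$ is $\mathcal L(Z)$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

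The clean samples $z_1,\dots,z_n$ are i.i.d. from $N(\mu,\Sigma)$, where $\Sigma\succ0$ is known and, by choice of basis, diagonal. The mean is *admissible* if $\|\Sigma^{-1/2}\mu\|\le R$, for a known $R\ge\sqrt d$. We assume $0<\varepsilon<1/2$ and set $\ell=\lceil\ln(ndR)\rceil$.

> **Algorithm 1 (Corrupted stream)**
>
> For $t=1,\dots,n$:
> 1. The adversary chooses $x_t$, with $x_t\ne z_t$ in at most $\varepsilon n$ rounds overall.
> 2. The estimator updates its state to $\sigma_t=F_t(\sigma_{t-1},x_t,\xi_t)\in\{0,1\}^s$.
>
> The estimator outputs $\widehat\mu=F(\sigma_n,\xi_{n+1})$.

The maps $F_t,F$ are arbitrary measurable functions, and $s\ge1$. The *coins* $\xi_t$ are independent finite strings of random bits. A $p$-pass estimator reads the same sequence $x_1,\dots,x_n$ a total of $p$ times and keeps its state between passes.

Every adversary knows $\mu$ and the maps $F_t,F$. An *omniscient* adversary also knows all clean samples and all coins in advance. A *white-box* adversary chooses $x_t$ after seeing only $z_1,\dots,z_t$ and $\sigma_0,\dots,\sigma_{t-1}$.

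## 3 Hiding the mean from a small memory

Fix integers $h\ge2$ and $k\ge1$, and define
$$
r=kh,\qquad \tau=\frac1{4rh},\qquad G_\mu=N\big(\mu,(1-\tau)\mathbf I\big).
$$
We study a *window* of $r$ rounds that begins in a fixed state $\sigma_0$ and has clean samples from $G_\mu$. Let $X$ be the $r\times d$ matrix with rows $x_1,\dots,x_r$, and let $\gamma$ be the standard Gaussian law on such matrices.

A *scenario* is a joint law of $(\mu,X)$ under which $\mu\sim N(0,\tau\mathbf I)$. The states are obtained by running the estimator on $X$ with independent coins. The *cost* of the scenario is
$$
\frac1r\sum_{t=1}^r\mathbb E\,\mathrm{TV}\big(\mathcal L(x_t\mid\sigma_{t-1},\mu),\,G_\mu\big).
$$
We condition here on the state rather than on the whole past. A cheap scenario can therefore be far from any corrupted Gaussian sample, provided that the estimator cannot remember enough to notice.

**Lemma 1 (Imitation).** *Let $\mu\sim N(0,\tau\mathbf I)$ and fix a scenario of cost $\alpha$. A white-box adversary can give $(\mu,\sigma_r)$ the law that it has in the scenario, using $\alpha r$ corruptions in expectation.*

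Our scenarios take $X$ to be pure noise and $\mu$ to be a noisy weighted sum of its rows, with hidden random weights. Given $\mu$, most rows look like clean samples unless one remembers the partial weighted sum. A memory of $s$ bits holds only about $s/r$ nats about such a sum. Changing $\varepsilon r$ rows can undo about $\varepsilon^2r$ nats, and the two quantities meet at $r\approx\sqrt s/\varepsilon$. The following theorem makes this precise.

**Theorem 1 (Window).**

*(a) Let the estimator be deterministic, and let $Q$ be a law with $\kappa=\mathrm{KL}(Q\|\gamma)<\infty$. There is a scenario in which $X\sim Q$ and $\mu$ is independent of $\sigma_r$, with cost at most*
$$
\frac1h+\frac{2\sqrt s}r+2\sqrt{\frac\kappa r}.
$$

*(b) For every randomized estimator, there is a scenario with $\mathcal I(\mu;\sigma_r)\le s/(2r)$ and cost at most $1/h+\sqrt{\tau s/r}$.*

The independence in part (a) is exact. Nothing accumulates from one window to the next, so the resulting bound does not depend on $n$.

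## 4 Lower bounds

Repeating Theorem 1(a) along the stream gives the lower half of (1).

**Theorem 2.** *For every $n$ and every one-pass estimator with $s$ bits, there are an admissible $\mu$ and an omniscient adversary such that, with probability at least $2/3$,*
$$
\|\widehat\mu-\mu\|\ge c\,\varepsilon\sqrt{\|\Sigma\|+\frac{\operatorname{tr}\Sigma}{\sqrt s}}.
$$
*If the estimator is deterministic, a white-box adversary suffices.*

The freedom to choose $Q\neq\gamma$ extends the argument to several passes.

**Theorem 3.** *If $n\ge Cps/\varepsilon^2$, the bound of Theorem 2 holds for $p$-pass estimators against an omniscient adversary, with $ps$ in place of $s$.*

When future coins are unknown, we use Theorem 1(b).

**Theorem 4.** *Let $\Sigma=\mathbf I$ and $n\ge1/\varepsilon^2$. For every randomized one-pass estimator with $s$ bits, there are an admissible $\mu$ and a white-box adversary such that, with probability at least $2/3$,*
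$$
\|\widehat\mu-\mu\|\ge c\,\varepsilon\left(\frac{d^3}{\varepsilon^2ns}\right)^{1/6}.
$$

For distributions of bounded covariance, control of the order removes the dependence on $n$.

**Corollary 1.** *Let $s\le cd^2$ and $n\ge C(d/\varepsilon^2)\ln(d/\varepsilon)$. Suppose that the white-box adversary may first inspect and permute the clean sample. For every randomized one-pass estimator with $s$ bits, there is a distribution with covariance at most $\mathbf I$ and mean of norm at most $\sqrt d$ on which the adversary forces error $c\varepsilon(d^2/s)^{1/6}$ with probability at least $1/2$.*

## 5 Time-shared filtering

The matching estimator devotes its memory to one projection of dimension $q\approx\sqrt s$ at a time. We first describe the routine applied to each projection. Storing a full sample of $q/\varepsilon^2$ projected points would lose the correct dependence on $\varepsilon$, so the routine filters online.

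It has a corruption parameter $\eta$, smaller than an absolute constant. Set $L=\ln(1/\eta)$, $K=\lceil\ell/\eta^2\rceil$ and $b=\lfloor\beta_0/(8\eta)\rfloor$, where $\beta_0$ is the constant of Proposition 1 in Section 6.1. Let $C_1$ be a large constant.

> **Algorithm 2 (Filter)**
>
> *Input:* $2N$ points of dimension at most $q$, where $qK$ divides $N$.
> 1. Average the first $N$ points in consecutive groups of $b$. Apply Proposition 1, with $v=C/b$, to each complete *run* of $q$ averages. Let $\nu_0$ be a coordinatewise approximate median of the results.
> 2. For the last $N$ points, write $a_t=x_t-\nu_0$. Divide them into $K$ *blocks* of $B=N/K$ points, and divide each block into *batches* of $q$ points.
> 3. For each block $j=1,\dots,K$:
>    - Let $A_j$ be $\exp\big(\frac{\eta}{C_1}\sum_{i<j}M_i\big)$, normalized to have trace one.
>    - In each batch, choose $w_t\in[0,1]$ maximizing $\sum_tw_t$, up to an additive $\eta q$, subject to $\sum_tw_ta_ta_t^\top\preceq C_1q\mathbf I$.
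>    - Reset $w_t=0$ whenever $a_t^\top A_ja_t>C_1L$.
>    - Accumulate $M_j=\frac1B\sum_tw_ta_ta_t^\top$ over the block.
> 4. Output $\widehat\nu=\nu_0+\frac1N\sum_tw_ta_t$.

**Lemma 2 (Filter).** *Let $q\ge\ell$ and $Cq\ell/\eta^4\le N\le n$. Let the clean points be i.i.d. from $N(\nu,\mathbf I)$ in dimension at most $\min\{q,d\}$, with $\|\nu\|\le R$. With probability at least $1-e^{-3\ell}$, simultaneously for all corruptions of at most $\eta N$ points,*
$$
\|\widehat\nu-\nu\|\le C\eta\sqrt L.
$$
*The algorithm uses $O(q^2\ell)$ bits.*

The adversary can destroy some projections entirely, so we encode them redundantly. Suppose that $d=mq$ and view points as $m\times q$ matrices. Let $J=Cm$, and fix $u_1,\dots,u_J\in\{\pm1/\sqrt m\}^m$ such that, for all $v\in\mathbb R^m$,
$$
\sum_{j}|u_j^\top v|\ge\frac{J}{30\sqrt m}\|v\|
\qquad\text{and}\qquad
\sum_j(u_j^\top v)^2\le\frac{2J}m\|v\|^2. \tag{4}
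$$
Most tables of signs satisfy (4), and the table may be public.

> **Algorithm 3 (Time-shared filter)**
> 1. Set $\eta=4\cdot10^5\varepsilon$. Let $N$ be the largest multiple of $qK$ with $2NJ\le n$.
> 2. For $j=1,\dots,J$, run Algorithm 2 on the projections $x_t^\top u_j$ of the next $2N$ points, and keep only its output $\widehat\nu_j$.
> 3. Output a matrix $\widehat\mu$ minimizing $\sum_j\|\widehat\mu^\top u_j-\widehat\nu_j\|$.

For general $\Sigma$, we run Algorithm 3 on groups of coordinates with comparable variances.

**Theorem 5.** *Let $\varepsilon\le c$, $s\ge Cd\ell^4$ and $n\ge Cd\ell^2/\varepsilon^4$. There is a deterministic one-pass estimator with $s$ bits such that, for every admissible $\mu$ and every omniscient adversary, with probability at least $1-1/n$,*
$$
\|\widehat\mu-\mu\|\le C\varepsilon\sqrt{\ln(1/\varepsilon)}\,\sqrt{\|\Sigma\|+\frac{\ell\operatorname{tr}\Sigma}{\sqrt s}}.
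$$
*Given the tables (4), it runs in polynomial time. If the adversary may also permute the stream, a variant satisfies the same bound with $\sqrt\ell$ in place of $\varepsilon\sqrt{\ln(1/\varepsilon)}$.*

## 6 Proofs

We first prove the lemma that turns scenarios into attacks.

*Proof of Lemma 1.* In round $t$, the adversary evaluates the scenario's conditional law $\mathcal L(x_t\mid\sigma_{t-1},\mu)$ at the actual state and mean. It draws $x_t$ from this law, maximally coupled with $z_t\sim G_\mu$.

If $(\mu,\sigma_{t-1})$ has the same law as in the scenario, then so does $(\mu,\sigma_{t-1},x_t)$. The coin $\xi_t$ is independent of this triple in both processes, so the same holds for $(\mu,\sigma_t)$. Induction gives the claim about $(\mu,\sigma_r)$. It also shows that $\mathbb P(x_t\ne z_t)$ equals the $t$-th summand in the cost. ∎

### 6.1 Tools from probability and robust estimation

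The transportation inequality of Talagrand (1996) states that every law $\pi$ satisfies
$$
W_2^2\big(\pi,N(a,v\mathbf I)\big)\le2v\,\mathrm{KL}\big(\pi\,\|\,N(a,v\mathbf I)\big). \tag{5}
$$
Joint convexity of relative entropy, applied to an optimal coupling of $\pi$ and $\pi'$, gives
$$
\mathrm{KL}\big(\pi*N(0,v\mathbf I)\,\|\,\pi'*N(0,v\mathbf I)\big)\le\frac{W_2^2(\pi,\pi')}{2v}. \tag{6}
$$
We also use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

**Lemma 3 (Decoupling).** *Let $\kappa=\mathrm{KL}(\mathcal L(Z)\|N(0,v\mathbf I))$, and let $\sigma$ take finitely many values. From $(Z,\sigma)$ and fresh randomness, one can generate $Z'\sim N(0,v\mathbf I)$ independent of $\sigma$, with $\mathbb E\|Z-Z'\|^2\le2v\big(\kappa+\mathcal I(Z;\sigma)\big)$.*

*Proof.* For each value of $\sigma$, couple $\mathcal L(Z\mid\sigma)$ optimally with $N(0,v\mathbf I)$. Apply (5) and the identity $\mathbb E\,\mathrm{KL}(\mathcal L(Z\mid\sigma)\|N(0,v\mathbf I))=\kappa+\mathcal I(Z;\sigma)$. ∎

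**Lemma 4 (Small balls).** *Let $\mu$ be Gaussian with covariance $\Lambda\ne0$. For all $a\in\mathbb R^d$ and $\beta>0$, we have $\mathbb P(\|\mu-a\|^2\le\beta\operatorname{tr}\Lambda)\le\sqrt{e\beta}$. If $\Lambda=v\mathbf I$, this probability is at most $(e\beta)^{d/2}$.*

*Proof.* Apply Markov's inequality using $\mathbb E\,e^{-\lambda\|\mu-a\|^2}\le\det(\mathbf I+2\lambda\Lambda)^{-1/2}$. For the first claim, take $\lambda=1/(2\beta\operatorname{tr}\Lambda)$ and note that the determinant is at least $2\lambda\operatorname{tr}\Lambda$. For the second, take $\lambda=1/(2\beta v)$. ∎

The upper bound relies on the following known results.

**Proposition 1** (Offline filtering; see Diakonikolas and Kane, 2019). *There are a constant $\beta_0>0$ and a deterministic polynomial-time procedure with the following property. Given $v>0$ and $q$ points, it returns a point within $C\sqrt v$ of $\nu$ whenever some $(1-\beta_0)q$ of the points satisfy $\sum(x-\nu)(x-\nu)^\top\preceq vq\mathbf I$.*

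**Proposition 2** (Greenwald and Khanna, 2001). *A deterministic one-pass algorithm storing $O(\ln n)$ items and counters finds an approximate median of up to $n$ numbers. That is, at least $40\%$ of the numbers lie weakly on each side of its output.*

**Proposition 3** (Matrix multiplicative weights; Arora and Kale, 2007). *If $0\preceq M_j\preceq C_1\mathbf I$ have dimension at most $d$ and the $A_j$ are as in Algorithm 2, then $\|\sum_jM_j\|\le(1+\eta)\sum_j\operatorname{tr}(A_jM_j)+C_1(\ln d)/\eta$.*

**Proposition 4** (See Vershynin, 2018). *Let $(g_t)_{t\in S}$ be independent standard Gaussian vectors of dimension at most $q$, and let $\lambda\ge q$. With probability at least $1-Ce^{-\lambda}$,*
$$
\Big\|\sum_{t\in S}g_t\Big\|+\Big\|\sum_{t\in S}(g_tg_t^\top-\mathbf I)\Big\|\le C\big(\sqrt{|S|\lambda}+\lambda\big).
$$

### 6.2 Proof of the window theorem (Theorem 1)

We prove both parts together. In part (b), set $Q=\gamma$ and $\kappa=0$.

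**Hidden weights.** Let $y\in\mathbb R^r$ be uniform among the vectors with $k$ entries equal to $1-h$ and all other entries equal to $1$. Then $\mathbb P(y_t\ne1)=1/h$, the entries sum to zero, and $\|y\|^2=r(h-1)$. By symmetry,
$$
\mathbb E[yy^\top]=\frac{r(h-1)}{r-1}\Big(\mathbf I-\frac1r\mathbf 1\mathbf 1^\top\Big)\preceq h\mathbf I.
$$
Let $X\sim Q$, and let $X'$ be obtained by applying Lemma 3 to $X$ and any one of the states. A state has entropy at most $s$. Hence, for $y$ independent of $(X,X')$ and every $t\le r$,
$$
\mathbb E\Big\|\sum_{i\le t}y_i(x_i-x_i')\Big\|^2\le h\,\mathbb E\|X-X'\|_F^2\le2h(s+\kappa). \tag{7}
$$

**A reference law.** Put $\rho_t=\frac14+\tau\sum_{i\le t}y_i^2$. Then $\rho_t\in[\frac14,\frac12]$, and $\rho_r$ is a constant. Under the law $P$, the variables
$$
y,\qquad X\sim\gamma,\qquad u_0\sim N\big(0,\tfrac\tau4\mathbf I\big),\qquad g\sim N\big(0,\tau(1-\rho_r)\mathbf I\big)
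$$
are independent, and we set
$$
u_t=u_0+\tau\sum_{i\le t}y_ix_i,\qquad\mu=u_r+g.
$$
Given $y$, these variables are jointly Gaussian, with $u_t\sim N(0,\tau\rho_t\mathbf I)$ and $\mu\sim N(0,\tau\mathbf I)$. For a fixed $t$, abbreviate $u=u_{t-1}$ and $\rho=\rho_{t-1}$. Gaussian conditioning gives
$$
P(\mu\mid u_0,y,x_{<t})=N\big(u,\tau(1-\rho)\mathbf I\big), \tag{8}
$$
$$
P(u\mid y,\mu)=N\big(\rho\mu,\tau\rho(1-\rho)\mathbf I\big), \tag{9}
$$
$$
\Gamma_t:=P(x_t\mid u_0,y,x_{<t},\mu)=N\Big(y_t\frac{\mu-u}{1-\rho},\ \Big(1-\frac{\tau y_t^2}{1-\rho}\Big)\mathbf I\Big). \tag{10}
$$

**The scenario.** We define a law $P'$ whose $(\mu,X)$-marginal is the required scenario.

In part (a), draw $X\sim Q$ and use Lemma 3 to obtain $X'\sim\gamma$ independent of $\sigma_r$. Draw $(y,u_0,g)$ as above, independently of $(X,X')$. Define $u_t$ from $X$ as before, but set
$$
\mu=u_0+\tau X'^\top y+g.
$$
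Then $\mu\sim N(0,\tau\mathbf I)$, and $\mu$ is independent of $\sigma_r$. Let $D=\mathrm{KL}(P'\|P)$, computed on $(u_0,y,X,\mu)$. The chain rule, (6) and (7) give
$$
D\le\kappa+\frac{\tau^2\cdot2h(s+\kappa)}{2\tau(1-\rho_r)}\le\kappa+\frac{s+\kappa}{2r}. \tag{11}
$$

In part (b), take $P'=P$, so that $D=0$. With $X'$ again decoupled from $\sigma_r$, the vector $u_0+\tau X'^\top y+g$ has law $N(0,\tau\mathbf I)$ given $\sigma_r$. Comparing it with $\mu$ through (6) and (7) yields $\mathcal I(\mu;\sigma_r)\le s/(2r)$.

It remains to bound the cost. All expectations below are under $P'$. Let
$$
\mathcal H_t=(u_0,y,\mu,x_{<t},\xi_{<t}),\qquad\mathcal G_t=(\sigma_{t-1},y,\mu),
$$
where the coins are absent in part (a). Note that $\mathcal G_t$ is a function of $\mathcal H_t$. Define the mixture $\overline\Gamma_t=\mathbb E[\Gamma_t\mid\mathcal G_t]$. We compare $P'(x_t\mid\mathcal G_t)$ with $\overline\Gamma_t$, and then $\overline\Gamma_t$ with $G_\mu$.

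**First comparison.** By the chain rule, $\sum_t\mathbb E\,\mathrm{KL}(P'(x_t\mid\mathcal H_t)\|\Gamma_t)\le D$. Convexity of total variation, Pinsker's inequality and Jensen's inequality give
$$
\frac1r\sum_t\mathbb E\,\mathrm{TV}\big(P'(x_t\mid\mathcal G_t),\overline\Gamma_t\big)\le\sqrt{\frac D{2r}}. \tag{12}
$$

**Second comparison.** Let $\Delta_t=\mathrm{KL}\big(P'(u\mid\mathcal G_t)\,\|\,P(u\mid y,\mu)\big)$. Expanding the relative entropy of the pair $(u,\mu)$ given $(\sigma_{t-1},y)$ in both orders shows that
$$
\mathbb E\Delta_t\le\mathbb E\,\mathrm{KL}\big(P'(u\mid\sigma_{t-1},y)\,\|\,P(u\mid y)\big)+\mathbb E\,\mathrm{KL}\big(P'(\mu\mid u,\sigma_{t-1},y)\,\|\,P(\mu\mid u,y)\big).
$$

For the first term, apply Lemma 3 to $X$ and $\sigma_{t-1}$, obtaining $X''$. Given $(\sigma_{t-1},y)$, the vector $u_0+\tau\sum_{i<t}y_ix_i''$ has law $P(u\mid y)$. We apply (6), with $u_0$ as the Gaussian noise, and then (7). This bounds the first term by
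$$
\frac{\tau^2\cdot2h(s+\kappa)}{\tau/2}=\frac{s+\kappa}r.
$$

For the second term, (8) shows that $P(\mu\mid u,y)=P(\mu\mid u_0,y,x_{<t})$. By convexity, refining the conditioning to $(u_0,y,x_{<t},\xi_{<t})$ can only increase this term. By the chain rule, the refined term is at most $D$. Therefore
$$
\mathbb E\Delta_t\le D+\frac{s+\kappa}r. \tag{13}
$$

Now suppose that $y_t=1$, and put $v=1-\tau/(1-\rho)\ge\frac12$. By (10), $\overline\Gamma_t$ is the law of $(\mu-u)/(1-\rho)$ plus independent $N(0,v\mathbf I)$ noise, where $u\sim P'(u\mid\mathcal G_t)$. If $u$ had the law (9) instead, the result would be Gaussian with mean $\mu$ and variance
$$
v+\frac{\tau\rho}{1-\rho}=1-\tau.
$$
That law is exactly $G_\mu$. Thus (6), followed by (5), gives
$$
\mathrm{KL}(\overline\Gamma_t\|G_\mu)\le\frac{2\tau\rho(1-\rho)\Delta_t}{2v(1-\rho)^2}\le2\tau\Delta_t\qquad\text{when }y_t=1. \tag{14}
$$

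**Conclusion.** Averaging out $y$ can only decrease the expected distance to $G_\mu$. Combining (12)–(14) with $\mathbb P(y_t\ne1)=1/h$, the cost is at most
$$
\frac1h+\sqrt{\frac D{2r}}+\sqrt{\tau\Big(D+\frac{s+\kappa}r\Big)}.
$$
This proves (b). In part (a), inequality (11) and $r\ge2$ give $D+(s+\kappa)/r\le2(\kappa+s/r)$. Since $\tau\le1/(8r)$, the cost is at most $\frac1h+\frac32\sqrt{\kappa/r+s/r^2}$, which proves (a). ∎

### 6.3 Proof of the bounds for omniscient adversaries (Theorems 2 and 3)

To force an error $\delta$, it suffices to exhibit a prior on $\mu$ and an adversary without a budget such that:

- the expected number of corruptions is at most $\varepsilon n/10$;
- the error is at least $\delta$ with probability at least $9/10$;
- $\mu$ is admissible with probability at least $9/10$.

Indeed, stopping the adversary at its budget changes the run with probability at most $1/10$. Averaging over the prior then gives an admissible $\mu$ on which the error is at least $\delta$ with probability at least $7/10$. All priors below satisfy the third condition by Markov's inequality.

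We may treat the two terms under the square root separately. The first is classical. Let $\mu=\zeta\sqrt{\|\Sigma\|}\,e$, where $e$ is a top unit eigenvector of $\Sigma$ and $\zeta\sim N(0,\varepsilon^2/25)$. Maximal coupling turns each sample into a draw from $N(0,\Sigma)$, with corruption probability at most $\mathbb E|\zeta|/2\le\varepsilon/10$. The stream is then independent of $\mu$, and Lemma 4 gives error $c\varepsilon\sqrt{\|\Sigma\|}$.

For the second term, set $h=\lceil90/\varepsilon\rceil$. The map $x\mapsto\sqrt{1-\tau}\,\Sigma^{-1/2}x$ turns the clean law into $G_\mu$. In these coordinates we use the prior $N(0,\tau\mathbf I)$, whose covariance in the original coordinates is $\frac\tau{1-\tau}\Sigma$. The adversary knows the coins, so we condition on them and treat the estimator as deterministic.

*Proof of Theorem 2.* Take $k=\lceil\sqrt s\rceil$, so that $\tau=1/(4kh^2)\ge c\varepsilon^2/\sqrt s$.

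If $n<r$, no corruption is needed. Given the whole sample, $\mu$ is Gaussian with covariance $(1/\tau+n/(1-\tau))^{-1}\mathbf I\succeq\frac\tau2\mathbf I$. Lemma 4, applied in the original coordinates, gives error $c\sqrt{\tau\operatorname{tr}\Sigma}$.

If $n\ge r$, append rounds that leave the state unchanged, until the length $n'\le2n$ is a multiple of $r$. Suppose that $\mu$ is independent of the state at the start of a window, as it is initially. Condition on that state, and apply Lemma 1 to the scenario of Theorem 1(a) with $Q=\gamma$. Its cost is at most $3/h$, and afterwards $\mu$ is again independent of the state.

By induction, $\mu$ is independent of $\widehat\mu$. The expected number of corruptions is at most $3n'/h\le\varepsilon n/10$, and Lemma 4 gives error $c\sqrt{\tau\operatorname{tr}\Sigma}$. Apart from knowing the coins, this adversary is white-box. ∎

*Proof of Theorem 3.* Take $k=\lceil\sqrt{ps}\rceil$. By assumption, $n\ge h^2ps\ge r$, and we pad the stream as above.

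Let $\omega\in\{0,1\}^{ps}$ list the states at the ends of the $p$ passes. For each value of $\omega$, define a one-pass machine $\mathcal M_\omega$ with $ps$ bits that runs all passes in parallel. It starts pass $1$ from the initial state and pass $i>1$ from $\omega_{i-1}$. By induction on the passes, a stream produces $\omega$ if and only if $\mathcal M_\omega$ ends in state $\omega$.

Let $\pi_\omega$ be the probability of this event for an i.i.d. standard Gaussian stream, and let $Q_\omega$ be the law of that stream conditioned on the event. Under $Q_\omega$, the law of window $j$ given the earlier windows depends only on the current state of $\mathcal M_\omega$. Let $\kappa_j$ be the relative entropy of this conditional law with respect to $\gamma$. The chain rule gives $\sum_j\mathbb E_{Q_\omega}\kappa_j=\ln(1/\pi_\omega)$. The average of this quantity over $\omega\sim\pi$ is at most $ps$.

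The adversary draws $\omega\sim\pi$ independently of $\mu$ and attacks $\mathcal M_\omega$. In each window it uses Lemma 1 and Theorem 1(a), with $Q$ equal to the conditional law just described. By induction, the state at each window boundary is independent of $\mu$ and has the same law as under $Q_\omega$.

In particular, the final state is $\omega$ almost surely. The output of the estimator is therefore a function of $\omega$, and is independent of $\mu$. By Cauchy–Schwarz, the expected number of corruptions is at most
$$
\frac{3n'}h+2\,\mathbb E\sum_j\sqrt{r\kappa_j}\le\frac{3n'}h+2\sqrt{n'ps}\le\frac{9n}h\le\frac{\varepsilon n}{10}.
$$
Lemma 4 completes the proof. ∎

### 6.4 Proof of the bounds for white-box adversaries (Theorem 4 and Corollary 1)

*Proof of Theorem 4.* Keep $h$, the rescaling and the prior of Section 6.3, but do not condition on the coins. Take
$$
k=\big\lceil(ns/h^2)^{1/3}\big\rceil\le2(\varepsilon^2ns)^{1/3}.
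$$
It suffices to force error $c\sqrt{\tau d}$. If $k>d$, then $\tau d\le\varepsilon^2$ and the classical bound applies. If $n<r$, the argument without corruption applies. Assume therefore that $k\le d$ and $n\ge r$, and pad the stream to at most $2n/r$ windows.

Consider a window with initial state $\sigma$ and final state $\sigma^+$. Using Lemma 3, the adversary draws $\mu'\sim N(0,\tau\mathbf I)$ independent of $\sigma$, with
$$
\mathbb E\|\mu-\mu'\|^2\le2\tau\,\mathcal I(\mu;\sigma).
$$
It converts each clean sample into a draw from $G_{\mu'}$ by maximal coupling. By Pinsker's inequality, this alters a sample with probability at most $\sqrt{\tau\,\mathcal I(\mu;\sigma)}$. It then applies Lemma 1 and Theorem 1(b) to the converted stream, with $\mu'$ as the mean.

Given $(\mu',\sigma)$, the state $\sigma^+$ is independent of $\mu$. Hence
$$
\mathcal I(\mu;\sigma^+)\le\mathcal I(\mu;\sigma)+\mathcal I(\mu';\sigma^+\mid\sigma)\le\mathcal I(\mu;\sigma)+\frac s{2r}.
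$$
At every window boundary, the information is thus at most $ns/r^2\le k$. We also have $s/r\le ns/r^2\le k$. The average corruption probability is consequently at most $1/h+2\sqrt{\tau k}=2/h$, so the expected number of corruptions is at most $\varepsilon n/10$.

Finally, $\mathcal I(\mu;\widehat\mu)\le k\le d$. Fano's inequality and Lemma 4 give
$$
\mathbb P\big(\|\widehat\mu-\mu\|^2\le\beta\tau d\big)\le\frac{d+\ln2}{(d/2)\ln(1/(e\beta))}\le\frac1{10}
$$
for a small absolute constant $\beta$. ∎

*Proof of Corollary 1.* Let $N=\lceil4d/\varepsilon^2\rceil$. Draw $\mu$ from the prior used in Theorem 4 for $N$ samples and corruption rate $\varepsilon/2$. This prior does not depend on the estimator. Draw $z_1,\dots,z_N$ from $N(\mu,\mathbf I)$, and let $\mathcal D$ be uniform on them. With probability at least $0.99$, the covariance of $\mathcal D$ is at most $C\mathbf I$ and its mean is within $C\varepsilon$ of $\mu$.

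The adversary sorts a sample of size $n$ from $\mathcal D$ by index. The multiplicities are independent of $(\mu,z_1,\dots,z_N)$, and with probability at least $0.99$ all of them are at most $2n/N$. Given the multiplicities, the estimator acts as a randomized one-pass estimator on $N$ points.

Apply the attack of Theorem 4, replacing all copies of a point together. This uses at most $\varepsilon n$ corruptions. With probability at least $0.68$, all the preceding events hold, $\|\mu\|\le\sqrt d$, and the error for the mean of $\mathcal D$ is at least $c\varepsilon(d^2/s)^{1/6}-C\varepsilon$. The assumption on $s$ absorbs the second term. Fix $\mathcal D$ by averaging, and rescale by a constant. ∎

### 6.5 Proof of the filter guarantee (Lemma 2)

Write the clean points as $\nu+g_t$. We apply Proposition 4 with $\lambda=10q$ to single points, batches, blocks, and runs of rescaled group averages $\sqrt b\,\bar g_i$.

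Also let $T$ be either a block or the entire second half. It has at most $\exp(C\eta L|T|)$ subsets of size at most $\lceil4\eta|T|\rceil$. We apply Proposition 4 to each of them, with $\lambda$ a larger multiple of $\eta L|T|$. Since $B\ge Cq/\eta^2$, a union bound shows that the following hold with probability at least $1-e^{-3\ell}$:

1. Every run satisfies $\|\sum\bar g_i\bar g_i^\top\|\le Cq/b$.
2. Every single point and every batch satisfies $\|\sum g_tg_t^\top\|\le Cq$.
3. Every block satisfies $\|\sum g_t\|+\|\sum(g_tg_t^\top-\mathbf I)\|\le\eta B$.
4. Every $S\subseteq T$ with $|S|\le\lceil4\eta|T|\rceil$ satisfies $\|\sum_Sg_tg_t^\top\|\le C\eta L|T|$.

On arrival, coordinates are clipped to $[-R-n,R+n]$ and rounded to multiples of $n^{-2}$. This moves each clean point by at most $1/n$, and so preserves these bounds up to constants. The rest of the argument is deterministic and covers all corruptions at once.

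**The center.** There are at least $N/(2qb)$ runs. At most $\eta N/(\beta_0q)$ of them contain more than $\beta_0q$ corrupted averages, and by the choice of $b$ this is at most a quarter of the runs. By bound 1 and Proposition 1, every other run returns a point within $C\sqrt\eta$ of $\nu$. Call these runs good.

Fix a coordinate $i$. At least $40\%-25\%=15\%$ of all runs are good and deviate from $\nu_i$ by at least $|\nu_{0,i}-\nu_i|$ in that coordinate. Summing squared deviations over the good runs and all coordinates gives
$$
\|\nu_0-\nu\|^2\le C\eta.
$$
Put $a_t^\circ=g_t+\nu-\nu_0$, which equals $a_t$ on uncorrupted rounds. Bounds 2 and 4 hold for $a_t^\circ$ with larger constants. Moreover, every block satisfies
$$
\Big\|\sum_t\big(a_t^\circ a_t^{\circ\top}-\mathbf I\big)\Big\|\le C\eta B. \tag{15}
$$
We choose $C_1$ larger than these constants.

**Little weight is removed.** In each batch, the indicator of the uncorrupted points is feasible. The maximization steps therefore remove total weight at most $2\eta N$.

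The score test rejects fewer than $\eta B$ uncorrupted points per block. Otherwise, $\lceil\eta B\rceil$ of them would have total score above $C_1\eta LB$, contradicting bound 4.

Let $\bar w_t=w_t$ on uncorrupted rounds and $\bar w_t=0$ otherwise. Then $\sum_t(1-\bar w_t)\le4\eta N$. The vector $1-\bar w$ is thus a convex combination of indicators of sets covered by bound 4. For every unit vector $v$, it follows that
$$
\sum_t(1-\bar w_t)(v^\top a_t^\circ)^2\le C\eta LN. \tag{16}
$$

**The surviving outliers are small.** Each surviving corrupted point has score at most $C_1L$. Together with (15), this gives $B\sum_j\operatorname{tr}(A_jM_j)\le N(1+C\eta L)$. The batch constraints ensure $M_j\preceq C_1\mathbf I$. Since $K\ge\ell/\eta^2$, Proposition 3 yields
$$
\sum_tw_t(v^\top a_t)^2\le N(1+C\eta L).
$$
By (15) and (16), the uncorrupted points contribute at least $N(1-C\eta L)$ to this sum. Hence
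$$
\sum_{t\text{ corrupted}}w_t(v^\top a_t)^2\le C\eta LN. \tag{17}
$$
Now decompose the error as
$$
N(\widehat\nu-\nu)=\sum_tg_t-\sum_t(1-\bar w_t)a_t^\circ+\sum_{t\text{ corrupted}}w_ta_t.
$$
The first term has norm at most $C\eta N$ by bound 3. By Cauchy–Schwarz, (16) and (17), each of the other two has norm at most $C\eta\sqrt L\,N$. This proves the error bound.

**Resources.** The algorithm stores one run or batch, at most $q$ median summaries, and a constant number of running vector and matrix sums. The results of step 1 can be clipped and rounded like the inputs. The slack $\eta q$ allows the weights to be rounded down to $O(\ell)$ bits. The state therefore consists of $O(q^2)$ numbers of $O(\ell)$ bits.

The weights solve a semidefinite program. Computing the scores within an additive constant only changes the constants above, so the running time is polynomial. ∎

### 6.6 Proof of the upper bound (Theorem 5)

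**Existence of the table.** Property (4) is a form of the theorem of Kashin (1977). For $u$ uniform on $\{\pm1/\sqrt m\}^m$, the Paley–Zygmund inequality gives $\mathbb P(|u^\top v|\ge\|v\|/\sqrt{2m})\ge1/12$. These events, indexed by $v$, form a class of VC dimension $O(m)$.

For $J=Cm$ independent draws, uniform convergence shows that, with probability at least $0.99$, every such event occurs at least $J/20$ times. This implies the first inequality in (4). The second holds with the same probability by the standard bound on the norm of a random sign matrix. See Vershynin (2018) for both facts.

**Decoding.** Suppose first that $\Sigma=\mathbf I$ and $d=mq$. The projections $z_t^\top u_j$ have law $N(\mu^\top u_j,\mathbf I)$. Call period $j$ bad if it contains more than $\eta N$ corruptions. Since $n\le4NJ$, at most $10^{-5}J$ periods are bad. Moreover, $N\ge n/(4J)\ge Cq\ell/\eta^4$. By Lemma 2, every other period has error at most $\delta=C\eta\sqrt L$.

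Let $E=\widehat\mu-\mu$. Replacing $\mu$ by $\widehat\mu$ changes the $j$-th term of the decoding objective by at least $\|E^\top u_j\|-2\delta$ in a good period, and by at least $-\|E^\top u_j\|$ in a bad one. Optimality, Cauchy–Schwarz and (4) give
$$
\sum_j\|E^\top u_j\|\le2J\delta+2\sum_{j\text{ bad}}\|E^\top u_j\|\le2J\delta+\frac J{60\sqrt m}\|E\|_F.
$$
For the reverse inequality, let $g$ be standard Gaussian in $\mathbb R^q$. By (4),
$$
\sum_j\|E^\top u_j\|=\sqrt{\frac\pi2}\,\mathbb E\sum_j|u_j^\top Eg|\ge\frac J{30\sqrt m}\sqrt{\frac\pi2}\,\mathbb E\|Eg\|\ge\frac J{30\sqrt m}\|E\|_F.
$$
The last step is Jensen's inequality, applied to the absolute coordinates of $g$ in the singular basis of $E$. We conclude that $\|E\|_F\le120\sqrt m\,\delta$. Solving the convex decoding problem within an additive $J\delta$ only changes the constant.

Now consider any dimension $d'\le d$. If $d'\ge q$, put $m=\lfloor d'/q\rfloor$ and run two copies, on the first and on the last $mq$ coordinates. If $d'<q$, use Algorithm 2 directly. In both cases the squared error is at most
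$$
C\varepsilon^2\ln(1/\varepsilon)\,(1+d'/q). \tag{18}
$$

**General covariance.** Take $q=\min\{\lfloor c\sqrt s/\ell\rfloor,d\ell\}$, which is at least $\ell\sqrt d$. Put $\lambda_i=2^{-i}\|\Sigma\|$. For $0\le i<\lceil\log_2d\rceil$, group together the coordinates with variance in $(\lambda_i/2,\lambda_i]$. The remaining coordinates form a last group, with $i=\lceil\log_2d\rceil$.

Standardize the coordinates and treat all groups in parallel. If group $i$ has $d_i$ coordinates, then (18) bounds the total squared error by
$$
C\varepsilon^2\ln(1/\varepsilon)\sum_i\lambda_i\Big(1+\frac{d_i}q\Big)\le C\varepsilon^2\ln(1/\varepsilon)\Big(\|\Sigma\|+\frac{\operatorname{tr}\Sigma}q\Big).
$$
Substituting the value of $q$ gives the claimed bound. A union bound over all calls to Algorithm 2 gives failure probability at most $1/n$.

Each copy stores one filter, $O(d)$ numbers for the vectors $\widehat\nu_j$, and a table of $O(m^2)=O(d)$ bits. There are $O(\ell)$ copies, so the total memory is $O(q^2\ell^2)\le s$.

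**Reordered streams.** Replace Algorithm 2 by its first step, with $b=1$ and $v=C\ell$, and output $\nu_0$. Apply Proposition 4 with $\lambda=Cq\ell$ to every set of at most $q$ clean samples and every projection. With probability at least $1-1/n$, all these sets satisfy $\|\sum g_tg_t^\top\|\le Cq\ell$.

Whatever the order, the argument for the center in Section 6.5 then gives error $\delta=C\sqrt\ell$ in every good period. The decoding and the grouping are unchanged. ∎
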